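# Differentially Private Distributed Parameter Estimation at the Cramér–Rao Bound, with a Tight Second-Order Cost of Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies distributed estimation from streaming linear measurements when the entire infinite sequence of messages must be $\varepsilon$-differentially private with respect to a bounded change in any one measurement. First, an algorithm with temporally correlated privacy noise is proposed. Under connectivity, uniform joint excitation and temporally independent measurement noise of bounded variance, its mean-square error exceeds that of centralized non-private least squares by only $O(\ln^3t/(\varepsilon^2t^2))$. Then, for Gaussian measurement noise, where this benchmark is the Cramér–Rao bound, an excess of the same order is shown to be unavoidable. The lower bound is local minimax, holds on average over time, and covers every interactive algorithm whose agents share no secret randomness. If the regressors are also recurrent, for example constant or almost periodic, the optimal coefficient of $\ln^3t/t^2$ is determined within a factor of 20, whatever the dimension, the number of agents and the connected graph. Finally, the coefficient is evaluated for a five-agent network.

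**Keywords** Continual observation, Cramér–Rao bound, differential privacy, distributed parameter estimation, minimax lower bound.

## 1 Introduction

In a sensor network, a single agent often cannot identify an unknown parameter, while the network as a whole can. Distributed algorithms exploit this through local communication. Without privacy constraints, they can be asymptotically as accurate as a fusion center holding all the data [2, 3].

However, the messages reveal information about the measurements. Wang, Tan and Zhang [1] addressed this with the differentially private consensus+innovations (DP-CI) algorithm, which adds independent Laplace noise to each transmitted estimate. Their Theorem 4.11 bounds the mean-square error by $O(1/(\varepsilon^2t^\gamma))$ for step-size $t^{-\gamma}$ with $\gamma<1$. For $\gamma=1$, it gives $O(1/(\varepsilon^2t))$ provided that the connectivity and the excitation are strong enough. Privacy thus enters the leading term, and no lower bound is given.

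Several related results are available. For scalar means, [4] obtains errors of order $t^{-1/2}$ with an explicit privacy term of the same order. Locally private online learning is treated in [5], and estimation under a Fisher-information privacy metric in [6]. Privacy is asymptotically free for a single centralized release [7], and private running sums are used for collaborative scalar mean estimation in [8].

The closest technical work concerns private counting. Tree mechanisms release $t$ scalar running sums with mean-square error $O(\ln^3t/\varepsilon^2)$ [9, 10], and [11] improves the constant. The tree mechanism is optimal in maximum error [12, 13], and Harrison and Leeman [13] proved that it is optimal in mean-square error. These lower bounds concern one curator and worst-case binary streams. They do not say whether random data or interaction can reduce the cost, or how it depends on vector regressors.

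This paper determines the cost of privacy in the model of [1]. The main contributions are as follows.

1) Under the assumptions and the privacy level of [1], every agent attains the accuracy of centralized non-private least squares up to $O(\ln^3t/(\varepsilon^2t^2))$ (Theorems 4.4 and 4.6). No condition on the size of the spectral gap is needed.

2) For Gaussian measurement noise and agents without shared secrets, no algorithm has a smaller order of excess error, in the time-averaged local minimax sense (Theorem 5.4). Biased and arbitrarily interactive algorithms are included.

3) If in addition the regressors are recurrent, the optimal coefficient for agent $i$ lies between $\Lambda_i/(10\pi^2)$ and $2\Lambda_i/\pi^2$ (Corollary 5.5). Here $\Lambda_i$ is a sum, over the other agents, of the sizes of optimal ellipsoids containing their weighted regressors. The upper bound uses a new log-concave noise that avoids the dimension loss of coordinatewise Laplace trees.

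## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and order symmetric matrices in the semidefinite sense. The vector $\mathbf 1_{\ge l}$ has ones in positions $l,l+1,\dots$ and zeros elsewhere. $\mathrm{KL}(X\|Y)$ is the relative entropy between the laws of $X$ and $Y$, and $\mathrm I(X;Y)$ is mutual information, both in nats. Asymptotic notation refers to time tending to infinity, with the model and the privacy parameters fixed.

### 2.2 Graph Theory

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a fixed undirected graph with degrees $d_i$. Let $w_{ij}=1/(1+\max\{d_i,d_j\})$ for neighbors, $w_{ij}=0$ for other pairs $i\neq j$, and $w_{ii}=1-\sum_{j\ne i}w_{ij}$. If the graph is connected, there is $\lambda\in(0,1)$ such that $W=[w_{ij}]$ satisfies

$$N[W^r]_{ij}=1+e_{ij}(r),\qquad |e_{ij}(r)|\le N\lambda^r,\quad r\ge0.\tag{1}$$

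### 2.3 Known Results

**Lemma 2.1** (functional Santaló inequality; due to Ball, see [14]) *Let $\varphi:\mathbb R^d\to(-\infty,\infty]$ be even and convex with $0<\int e^{-\varphi}<\infty$, and let $\varphi^*$ be its Legendre transform. Then $\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^d$.*

**Lemma 2.2** (see [15]) *A real random variable with an even log-concave density satisfies $\mathbb EX^4\le6(\mathbb EX^2)^2$.*

**Lemma 2.3** (see [16]) *Let $J$ have finite variance and let $\nu\sim\mathcal N(0,1)$ be independent of $J$. With $\mathrm{mmse}(J|X)=\mathbb E(J-\mathbb E[J|X])^2$, for every $s_0>0$,*

$$\mathrm I(J;J+s_0\nu)=\int_{s_0}^\infty \mathrm{mmse}(J\,|\,J+s\nu)\,s^{-3}\,ds .$$

## 3 Problem Formulation

### 3.1 Observation Model

Agent $i$ observes

$$y_i(t)=H_i(t)\theta+\omega_i(t)\in\mathbb R^{m_i},\qquad t=1,2,\dots,$$

where $\theta\in\mathbb R^n$ is unknown and the deterministic regressors $H_i(t)$ are not sensitive. The following assumptions correspond to A1)–A3) of [1].

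**A1)** The graph is connected.

**A2)** There are $\eta_0,\gamma_0>0$ with $\eta_0I\le\sum_iH_i^{\mathrm T}(t)H_i(t)\le\gamma_0I$ for all $t$.

**A3)** The stacked noises $\omega(t)$ are independent over time, have mean zero, and satisfy $\sup_t\mathbb E\|\omega(t)\|^2<\infty$.

Fix weight matrices $R_i>0$ and put

$$G_i(t)=H_i^{\mathrm T}(t)R_i^{-1},\qquad S_i(t)=\sum_{s\le t}G_i(s)y_i(s),\qquad F(t)=\sum_i\sum_{s\le t}G_i(s)H_i(s).$$

By A2), all eigenvalues of $F(t)$ are of order $t$. The benchmark is the centralized non-private least-squares estimate $\hat\theta(t)=F^{-1}(t)\sum_iS_i(t)$, with covariance $C(t)$. The *excess error* of an estimate $x_i(t)$ is

$$\Delta_i(t,\theta)=\mathbb E_\theta\|x_i(t)-\theta\|^2-\operatorname{tr}C(t).$$

The optimality results use two further assumptions.

**A4)** The noises $\omega_i(t)\sim\mathcal N(0,R_i)$ are independent over $i$ and $t$.

**A5)** $F(t)/t$ converges to a matrix $\bar F$. For all $j$, $s$ and $\rho>0$, the set $\{t:\|H_j(t)-H_j(s)\|\le\rho\}$ is infinite and has bounded gaps.

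Under A4), $C(t)=F^{-1}(t)$ is the Cramér–Rao bound. Regressors satisfying A5) are called *recurrent*. Constant, periodic and almost periodic regressors are examples.

### 3.2 Differential Privacy

**Definition 3.1** (Distributed algorithm) Each agent holds a random seed. The seeds are independent of each other and of the measurements. At each time, the agents send finitely many messages in a prescribed order. Every message, and every estimate $x_i(t)$, is a measurable function of the agent's measurements so far, its seed, and the messages it has received. The *transcript* is the infinite sequence of all messages.

**Definition 3.2** (Differential privacy) Fix $\delta>0$. Two measurement streams $y,y'$ of the network are *$\delta$-adjacent at agent $j$* if they differ only in one vector $y_j(s)$ and $\|y_j(s)-y_j'(s)\|_1\le\delta$. An algorithm is *$(\varepsilon_1,\dots,\varepsilon_N)$-private* if, for every $j$, every such pair and every measurable set $\Upsilon$,

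$$\mathbb P\{\text{transcript}\in\Upsilon\mid y\}\le e^{\varepsilon_j}\,\mathbb P\{\text{transcript}\in\Upsilon\mid y'\}.$$

**Remark 3.3** This is the protection that DP-CI provides, since there each measurement enters a single $\varepsilon$-private update. Changing $T$ measurements costs $\varepsilon T$, both in [1] and here. The eavesdropper reads every link, so secure aggregation based on secret keys is outside the model.

Let $\mathcal K_j$ be the set of all columns of the matrices $G_j(t)$, $t\ge1$, and define

$$\mathcal S_j=\{M\ge0:\ vv^{\mathrm T}\le M\text{ for all }v\in\mathcal K_j\}.$$

Thus $M\in\mathcal S_j$ exactly when the ellipsoid $\{M^{1/2}w:\|w\|\le1\}$ contains $\mathcal K_j$. For instance, $\gamma_0\|R_j^{-1}\|^2I\in\mathcal S_j$. Under A5), put

$$\Gamma_j=\min_{M\in\mathcal S_j}\operatorname{tr}(\bar F^{-1}M\bar F^{-1}),\qquad \Lambda_i=\delta^2\sum_{j\ne i}\frac{\Gamma_j}{\varepsilon_j^2}.\tag{2}$$

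The objective is to find the smallest excess error that a private algorithm can maintain over time.

## 4 The Correlated-Noise Algorithm

### 4.1 Noise Design

Gaussian noise can be shaped to any ellipsoid, but it does not give pure differential privacy. We therefore continue its quadratic potential with bounded slope outside a convex set. This is in the spirit of Lipschitz extension of private mechanisms [17]. The next lemma shows that the covariance hardly changes, in any dimension.

**Lemma 4.1** *Let $\mathcal C\subset\mathbb R^d$ be compact, convex and symmetric, with standard Gaussian measure at least $1-\eta$, where $0<\eta<1/6$. Define*

$$V(z)=\max_{w\in\mathcal C}\Big(w^{\mathrm T}z-\tfrac12\|w\|^2\Big).$$

*Then $f=e^{-V}/\int e^{-V}$ is an even density with covariance at most $(1-\sqrt{6\eta})^{-1}I$, and*

$$|\ln f(z+\alpha)-\ln f(z)|\le\max_{w\in\mathcal C}|w^{\mathrm T}\alpha|\quad\text{for all }z,\alpha .$$

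*Proof* The last inequality holds because $V$ is a maximum of affine functions with slopes in $\mathcal C$.

Let $\varphi(w)=\|w\|^2/2$ on $\mathcal C$ and $\varphi=\infty$ elsewhere. Then $V=\varphi^*$ and $\int e^{-\varphi}\ge(1-\eta)(2\pi)^{d/2}$. Lemma 2.1 gives $\int e^{-V}\le(2\pi)^{d/2}/(1-\eta)$. Since $V(z)\le\|z\|^2/2$, we obtain $f\ge(1-\eta)\phi$, where $\phi$ is the standard Gaussian density. Hence $f=(1-\eta)\phi+f_0$ with $0\le f_0\le f$ and $\int f_0=\eta$.

Let $u$ be a unit vector and $v_u=\int(u^{\mathrm T}z)^2f$. The marginals of $f$ are even and log-concave, so $v_u<\infty$. By the Cauchy–Schwarz inequality and Lemma 2.2,

$$v_u\le1+\Big(\eta\int(u^{\mathrm T}z)^4f\Big)^{1/2}\le1+\sqrt{6\eta}\,v_u .$$

This proves the covariance bound. ∎

We combine this lemma with the square-root factorization of [18] and the doubling of time intervals in [10].

**Lemma 4.2** *There is a zero-mean random sequence $\xi=(\xi(t))_{t\ge1}$ in $\mathbb R^n$ with the following properties.*

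(i) *For every deterministic sequence $\alpha$ and every measurable $\Upsilon$,*
$$\mathbb P\{\xi+\alpha\in\Upsilon\}\le e^{\sum_t\|\alpha(t)\|}\,\mathbb P\{\xi\in\Upsilon\}.$$

(ii) $\operatorname{Cov}\big(\sum_{s\le t}\xi(s)\big)\le(2/\pi^2+o(1))\ln^3t\cdot I$.

(iii) $\mathbb E\|\xi(t)\|^2=O(\ln^2(t+1))$.

*Proof* The noise is independent across the epochs $[2^k,2^{k+1})$, $k\ge0$. Consider one epoch, of length $m=2^k$.

Let $B$ be the $m\times m$ lower triangular Toeplitz matrix generated by the coefficients $b_r=\binom{2r}{r}4^{-r}$ of $(1-x)^{-1/2}$. Then $B^2$ is the lower triangular all-ones matrix. Since $b_r\sim(\pi r)^{-1/2}$, each row and column of $B$ has squared norm at most

$$\beta=\sum_{r<m}b_r^2=(1/\pi+o(1))\ln m .$$

The matrix $B^{-1}$ is generated by the coefficients of $(1-x)^{1/2}$, whose absolute values sum to 2. Put $Q=B^{\mathrm T}B+\sqrt\beta\,\mathbf 1\mathbf 1^{\mathrm T}$. Then $Q_{ss}\le\beta+\sqrt\beta$. From $Q^{-1}\le B^{-1}B^{-\mathrm T}$ and $Q\ge\sqrt\beta\,\mathbf 1\mathbf 1^{\mathrm T}$ we get

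$$[B^2Q^{-1}(B^2)^{\mathrm T}]_{ss}\le\beta,\qquad [Q^{-1}]_{ss}\le4,\qquad \mathbf 1^{\mathrm T}Q^{-1}\mathbf 1\le\beta^{-1/2}.\tag{3}$$

Set $\eta=1/(24(k+1))$ and

$$\sigma^2=(\beta+\sqrt\beta)\Big(\sqrt n+\sqrt{2\ln(m/\eta)}\Big)^2=(2/\pi+o(1))\ln^2m .$$

Let $\mathcal C$ be the set of $w\in\mathbb R^{m\times n}$ such that every row of $Q^{1/2}w$ has norm at most $\sigma$. For standard Gaussian $w$, row $s$ has law $\mathcal N(0,Q_{ss}I_n)$. The tail bound $\mathbb P\{\|\mathcal N(0,I_n)\|>\sqrt n+x\}\le e^{-x^2/2}$ and a union bound show that $\mathcal C$ has Gaussian measure at least $1-\eta$.

Draw $z\in\mathbb R^{m\times n}$ from the density of Lemma 4.1. The noise vectors of the epoch are the rows of $\sigma Q^{-1/2}z$.

Shifting these rows by $\alpha_1,\dots,\alpha_m$ shifts $z$ by $\sigma^{-1}Q^{1/2}\alpha$. For $w\in\mathcal C$,

$$|\langle w,\sigma^{-1}Q^{1/2}\alpha\rangle|=\sigma^{-1}|\langle Q^{1/2}w,\alpha\rangle|\le\sum_s\|\alpha_s\|.$$

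Multiplying the density ratios over epochs proves (i) for events that depend on finitely many epochs. The monotone class theorem extends it to all events.

By Lemma 4.1, a linear combination of the epoch's noise vectors with coefficient vector $u\in\mathbb R^m$ has covariance at most $(1-\sqrt{6\eta})^{-1}\sigma^2(u^{\mathrm T}Q^{-1}u)I$. By (3), the covariance is therefore at most

- $(2/\pi^2+o(1))\ln^3m\cdot I$ for an initial partial sum,
- $O(\ln^2m)I$ for a single term,
- $O(\ln^{3/2}m)I$ for the total of the epoch.

The second bound gives (iii). The epochs completed before time $t$ contribute $O(\ln^{5/2}t)I$ together, so (ii) follows. ∎

### 4.2 The Algorithm and Its Privacy Analysis

Agent $i$ chooses $M_i\in\mathcal S_i$, generates an independent copy $\xi_i$ of $\xi$, and sets $n_i(t)=(\delta/\varepsilon_i)M_i^{1/2}\xi_i(t)$. The initial values are $P_i(0)=0$ and $z_i(0)=0$.

**Message passing** Agent $i$ computes and sends to its neighbors

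$$\begin{aligned}P_i(t)&=\sum_jw_{ij}P_j(t-1)+G_i(t)H_i(t),\\ z_i(t)&=\sum_jw_{ij}z_j(t-1)+G_i(t)y_i(t)+n_i(t).\end{aligned}\tag{4}$$

**Estimation update** If $P_i(t)$ is singular, set $x_i(t)=0$. Otherwise,

$$x_i(t)=P_i^{-1}(t)\Big(z_i(t)-\frac1N\sum_{s\le t}n_i(s)\Big).\tag{5}$$

**Remark 4.3** Without privacy noise, (4) is a diffusion least-squares scheme of the type in [3]. The subtraction in (5) removes the agent's own accumulated noise. As in [1], the estimate $x_i(t)$ is internal and is not transmitted. Unlike DP-CI, the algorithm also transmits a matrix, and it uses $N$ in (5).

**Theorem 4.4** *Algorithm (4)–(5) is $(\varepsilon_1,\dots,\varepsilon_N)$-private. More generally, if two streams differ only at agent $j$, the privacy loss of the infinite transcript is at most*

$$\frac{\varepsilon_j}{\delta}\sum_t\|y_j(t)-y_j'(t)\|_1 .$$

*This remains true if the adversary knows the measurements and seeds of all other agents.*

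*Proof* Every column of $G_j(t)$ equals $M_j^{1/2}w$ for some $\|w\|\le1$. Hence

$$G_j(t)(y_j(t)-y_j'(t))=M_j^{1/2}\alpha(t),\qquad\|\alpha(t)\|\le\|y_j(t)-y_j'(t)\|_1 .$$

Fix the other agents' measurements and seeds. The transcript is then a function of the sequence $G_j(t)y_j(t)+n_j(t)$. Replacing $y_j'$ by $y_j$ has the same effect on this sequence as shifting $\xi_j$ by $(\varepsilon_j/\delta)\alpha$. Lemma 4.2(i) completes the proof. ∎

**Remark 4.5** Suppose that the $G_j(t)$ are unit vectors dense in the sphere. Then $M_j=I$ is admissible, and each coordinate of the accumulated noise has variance at most $(2/\pi^2+o(1))\delta^2\ln^3t/\varepsilon_j^2$. A coordinatewise Laplace tree must be calibrated to the $\ell_1$-sensitivity $\delta\sqrt n$, which costs an extra factor of order $n$. Here the dimension affects only the $o(1)$ term.

### 4.3 Convergence Analysis

**Theorem 4.6** *Suppose A1)–A3) hold. For all sufficiently large $t$, the estimate $x_i(t)$ is unbiased and, uniformly in $\theta$,*

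$$\operatorname{Cov}x_i(t)\le C(t)+\frac{2\delta^2\ln^3t}{\pi^2}\,F^{-1}(t)\Big(\sum_{j\ne i}\frac{M_j}{\varepsilon_j^2}\Big)F^{-1}(t)+o\Big(\frac{\ln^3t}{t^2}\Big)I.\tag{6}$$

*If also A5) holds and each $M_j$ attains the minimum in (2), then*

$$\sup_\theta\Delta_i(t,\theta)\le\Big(\frac{2\Lambda_i}{\pi^2}+o(1)\Big)\frac{\ln^3t}{t^2}.$$

*Proof* Iterating (4) and using (1) gives

$$NP_i(t)=\sum_j\sum_{s\le t}(1+e_{ij}(t-s))G_j(s)H_j(s)=F(t)+O(1).$$

So $P_i(t)$ is invertible for large $t$, and $(NP_i(t))^{-1}=F^{-1}(t)+O(t^{-2})$. The same expansion of $z_i(t)$ yields

$$x_i(t)-\theta=(NP_i(t))^{-1}(\zeta+\chi_1+\chi_2),$$

where

$$\zeta=\sum_{s\le t}\sum_j(1+e_{ij}(t-s))G_j(s)\omega_j(s),$$

$$\chi_1=\sum_{j\ne i}\sum_{s\le t}n_j(s),\qquad\chi_2=\sum_j\sum_{s\le t}e_{ij}(t-s)n_j(s).$$

These terms have mean zero and do not involve $\theta$. Moreover, $\zeta$ is independent of $(\chi_1,\chi_2)$.

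The summands of $\zeta$ are independent over $s$. By (1) and A3), the covariance of summand $s$ differs from that of $\sum_jG_j(s)\omega_j(s)$ by $O(\lambda^{t-s})$. Therefore

$$\operatorname{Cov}\zeta=F(t)C(t)F(t)+O(1),\qquad F(t)C(t)F(t)=O(t).$$

Thus $\zeta$ contributes $C(t)+O(t^{-2})$ to $\operatorname{Cov}x_i(t)$.

By Lemma 4.2(ii) and independence between agents,

$$\operatorname{Cov}\chi_1\le\Big(\frac2{\pi^2}+o(1)\Big)\delta^2\ln^3t\sum_{j\ne i}\frac{M_j}{\varepsilon_j^2}.$$

By Lemma 4.2(iii), (1) and Minkowski's inequality, $\mathbb E\|\chi_2\|^2=O(\ln^2t)$. Hence $\operatorname{Cov}(\chi_1+\chi_2)=\operatorname{Cov}\chi_1+O(\ln^{5/2}t)$, and (6) follows. Taking traces and using $tF^{-1}(t)\to\bar F^{-1}$ gives the last assertion. ∎

**Remark 4.7** In Theorem 4.11 of [1], the best available rate is $O(1/(\varepsilon^2t))$, and it requires both the algebraic connectivity and $\eta_0$ to exceed 1. In (6), the term of order $1/t$ is exactly the centralized one, for every connected graph and all $\varepsilon_j>0$. The graph affects only the remainder.

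## 5 The Fundamental Limit

This section shows that the second term of (6) cannot be removed. Following the idea used for counting in [12, 13], we plant a change at an unknown time. Group privacy limits what can be learned about that time, whereas accurate running sums would reveal it. We quantify this by mutual information, and we plant the change in a way that barely alters the Gaussian law of the data.

### 5.1 Locating a Step in Noise

Let $\Psi(x)=xe^{-x^2/6}$, $\psi=\Psi'$ and $\nu\sim\mathcal N(0,1)$. Then $|\psi|\le1$, and the Fourier transform of $\psi$ is $\hat\psi(\omega)=3\sqrt{6\pi}\,\omega^2e^{-3\omega^2/2}$. Direct integration gives

$$a:=\mathbb E[\nu\Psi(\nu)]=\Big(\frac34\Big)^{3/2},\qquad b:=\mathbb E\Psi^2(\nu)=\Big(\frac35\Big)^{3/2},\qquad c:=\int_0^\infty|\hat\psi(\omega)|^2\frac{d\omega}\omega=3\pi.$$

Put

$$\kappa=\frac{a^4}{4bc}=0.01015\ldots>\frac1{10\pi^2}.$$

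**Lemma 5.1** *Let $Z\in\mathbb R^m$ have mean zero and finite second moments, and let $k>0$. Suppose that*

$$\mathrm{KL}(Z+k\mathbf 1_{\ge l}\,\|\,Z)\le\frac{a^2}{2b}\ln m+C_0,\qquad l=1,\dots,m.$$

*Then*

$$\bar v:=\frac1m\mathbb E\|Z\|^2\ge\Big(\frac bc-o(1)\Big)k^2\ln m,$$

*where the $o(1)$ term, as $m\to\infty$, depends only on $m$ and $C_0$.*

*Proof* Let $J$ be uniform on $(0,m)$, with $J,\nu,Z$ independent. Put $Y=Z+k\mathbf 1_{\ge\lceil J\rceil}$. Mutual information is at most the average relative entropy to any fixed law, so

$$\mathrm I(J;Y)\le\frac{a^2}{2b}\ln m+C_0.\tag{7}$$

Let $X_s=J+s\nu$, $s_0=\ln m$ and $L=\ln(m/s_0)$. The density of $X_s$ is at most $1/m$, so its differential entropy is at least $\ln m$. Consequently,

$$L-\tfrac12\ln(2\pi e)\le\mathrm I(J;X_{s_0})\le\mathrm I(J;Y)+\mathrm I(J;X_{s_0}|Y).$$

Apply Lemma 2.3 conditionally on $Y$. The range $s\ge m$ contributes at most $1/24$, because $\operatorname{Var}J=m^2/12$. For smaller $s$, let $U_s$ be any square-integrable function of $(X_s,Y)$. Estimating $\nu$ by the best multiple of $U_s$ gives

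$$\mathrm{mmse}(J|X_s,Y)=s^2\,\mathrm{mmse}(\nu|X_s,Y)\le s^2(1-\varrho(s)),\qquad\varrho(s)=\frac{(\mathbb E[\nu U_s])^2}{\mathbb EU_s^2}.$$

Combining these bounds,

$$\mathrm I(J;Y)\ge\int_{s_0}^m\varrho(s)\frac{ds}s-2.\tag{8}$$

We now choose $U_s$. Let $\tilde Z(x)=Z_l$ on $(l-1,l]$ and $\tilde Z=0$ outside $(0,m]$. Let $\tilde Y(x)=Y_l$ on $(l-1,l]$, with $\tilde Y=0$ for $x\le0$ and $\tilde Y=k$ for $x>m$. With $\psi_s(x)=\psi(x/s)/s$, set

$$U_s=(\tilde Y*\psi_s)(X_s)=k\Psi\Big(\nu+\frac{J-\lceil J\rceil+1}{s}\Big)+(\tilde Z*\psi_s)(X_s).$$

For $s\ge s_0$, the first term differs from $k\Psi(\nu)$ by at most $k/s_0$. The second has conditional mean zero given $(J,\nu)$. Hence

$$\mathbb E[\nu U_s]\ge k(a-1/s_0),\qquad\mathbb EU_s^2\le k^2(\sqrt b+1/s_0)^2+v(s),$$

where $v(s)=m^{-1}\mathbb E\int(\tilde Z*\psi_s)^2dx$. Here we used again that the density of $X_s$ is at most $1/m$.

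By Plancherel's theorem, $\int_0^\infty v(s)\,ds/s=c\bar v$. Jensen's inequality for the probability measure $ds/(Ls)$ on $[s_0,m]$ now gives, for large $m$,

$$\int_{s_0}^m\varrho(s)\frac{ds}s\ge\frac{L\,(a-1/s_0)^2}{(\sqrt b+1/s_0)^2+c\bar v/(k^2L)}.$$

Since $L/\ln m\to1$, comparison with (7) and (8) yields $b+c\bar v/(k^2L)\ge2b-o(1)$. This proves the lemma. ∎

### 5.2 Uncertainty Left by the Transcript

Assume A4), and fix a private algorithm, a parameter $\theta$ and an integer $T$. Let $\tau$ be the transcript up to time $2T$. For $t\le2T$, define

$$D_j(t)=\mathbb E_\theta\operatorname{Cov}_\theta(S_j(t)\mid\tau).$$

The next lemma uses the product structure of communication protocols, as in [19].

**Lemma 5.2** *For every $i$ and $t\le2T$,*

$$\mathbb E_\theta\|x_i(t)-\hat\theta(t)\|^2\ge\sum_{j\ne i}\operatorname{tr}\big(F^{-1}(t)D_j(t)F^{-1}(t)\big).$$

*Proof* Let $O_j$ consist of agent $j$'s seed and its measurements up to time $2T$. The $O_j$ are independent. Given the earlier messages, each new message is a function of a single $O_j$, and conditioning on such a function preserves independence. By induction, $O_1,\dots,O_N$ are conditionally independent given $\tau$.

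Both $x_i(t)$ and $S_i(t)$ are functions of $(O_i,\tau)$. The left side is therefore at least $\mathbb E_\theta\operatorname{tr}\operatorname{Cov}_\theta(\hat\theta(t)\mid O_i,\tau)$. By conditional independence, this equals the right side. ∎

Given $j$, $u\in\mathbb R^n$ and $h>0$, call a time $s$ *informative* if some column $v$ of $G_j(s)$ satisfies $|u^{\mathrm T}v|\ge h$.

**Lemma 5.3** *Fix $j,u,h$, a number $p>0$ and an integer $r\ge1$. Let $s_1<\dots<s_{T'}$ be times in $(T,2T]$ with $T'\ge pT$. Suppose that each interval $(s_l,s_{l+r}]$ contains an informative time. Then*

$$\frac1{T'}\sum_{l=1}^{T'}u^{\mathrm T}D_j(s_l)u\ge(\kappa-o(1))\frac{\delta^2h^2}{\varepsilon_j^2}\ln^3T,$$

*uniformly in $\theta$ and in the choice of the times.*

*Proof* Put $\ell=r\lceil\ln^2T\rceil$ and $m=\lfloor T'/\ell\rfloor-1$, so that $\ln m\sim\ln T$. Fix an offset $l_0\in\{1,\dots,\ell\}$ and let $t_l=s_{l_0+l\ell}$ for $0\le l\le m$. Each interval $(t_{l-1},t_l]$ contains at least $\ln^2T$ informative times.

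Let $y$ denote all measurements up to time $2T$. Define $X(y)\in\mathbb R^m$ by $X_l=u^{\mathrm T}S_j(t_l)$, and let $Z=X(y)-\mathbb E_\theta[X|\tau]$. Then $\mathbb EZ=0$ and $\mathbb EZ_l^2=u^{\mathrm T}D_j(t_l)u$. We verify the hypothesis of Lemma 5.1 with

$$q=\Big\lfloor\frac{a^2\ln m}{2b\varepsilon_j}\Big\rfloor,\qquad k=q\delta h.$$

For each informative $s$, there is a multiple $d_s$ of a coordinate vector with $\|d_s\|_1\le\delta$ and $u^{\mathrm T}G_j(s)d_s=\delta h$.

Fix $l\in\{1,\dots,m\}$. In $(t_{l-1},t_l]$ choose $q$ disjoint groups, each consisting of $g_0=\lfloor\ln^2T/q\rfloor$ informative times. From each group, independently of everything else, select one time $s$ uniformly and add $d_s$ to $y_j(s)$. Call the resulting data $y'$. Then

$$X(y')=X(y)+k\mathbf 1_{\ge l}.$$

The law of $y'$ has the following density with respect to the law of $y$:

$$\Phi(y)=\prod_{\text{groups}}\frac1{g_0}\sum_{s\in\text{group}}\exp\Big(d_s^{\mathrm T}R_j^{-1}\omega_j(s)-\tfrac12d_s^{\mathrm T}R_j^{-1}d_s\Big),$$

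where $\omega_j(s)=y_j(s)-H_j(s)\theta$. The exponentials are independent, with mean 1 and second moment at most $C_1=\exp(\delta^2\|R_j^{-1}\|)$. Since $q$ and $g_0$ are both of order $\ln T$,

$$\mathrm{KL}(y'\|y)\le\ln\mathbb E\Phi^2(y)\le q\ln(1+C_1/g_0)=O(1).$$

Keep the transcript $\tau$ generated from $y$. Since $y'$ is reached from $y$ in $q$ adjacent steps, the law of the transcript under input $y$ is at most $e^{q\varepsilon_j}$ times its law under input $y'$. Averaging over $y$ and the selected times shows that the law of $(y',\tau)$ has density at most $e^{q\varepsilon_j}\Phi$ with respect to the law of $(y,\tau)$. Hence

$$\mathrm{KL}\big((y',\tau)\,\|\,(y,\tau)\big)\le q\varepsilon_j+\mathbb E\ln\Phi(y')=q\varepsilon_j+\mathrm{KL}(y'\|y)\le\frac{a^2}{2b}\ln m+O(1).$$

The map defining $Z$ sends $(y,\tau)$ to $Z$ and $(y',\tau)$ to $Z+k\mathbf 1_{\ge l}$. By data processing, the hypothesis of Lemma 5.1 holds with a constant $C_0$ independent of $\theta$ and of the times. Therefore

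$$\frac1m\sum_{l=1}^mu^{\mathrm T}D_j(t_l)u\ge\Big(\frac bc-o(1)\Big)q^2\delta^2h^2\ln m=(\kappa-o(1))\frac{\delta^2h^2}{\varepsilon_j^2}\ln^3T.$$

The sets $\{t_1,\dots,t_m\}$ for different offsets are disjoint and cover $\ell m=(1-o(1))T'$ of the given times. Summing over the offsets finishes the proof. ∎

### 5.3 Minimax Excess Error

**Theorem 5.4** *Suppose A2) and A4) hold. Consider any $(\varepsilon_1,\dots,\varepsilon_N)$-private distributed algorithm on any graph, and any open ball $\Theta\subset\mathbb R^n$.*

(i) *There is $c_0>0$, depending only on $N,\eta_0,\gamma_0$ and the $R_j$, such that*

$$\liminf_{T\to\infty}\ \sup_{\theta\in\Theta}\ \frac1{T\ln^3T}\sum_{T<t\le2T}t^2\sum_i\Delta_i(t,\theta)\ge\frac{c_0\delta^2}{\max_j\varepsilon_j^2}.$$

(ii) *If A5) also holds, then for every agent $i$,*

$$\liminf_{T\to\infty}\ \sup_{\theta\in\Theta}\ \frac1{T\ln^3T}\sum_{T<t\le2T}t^2\Delta_i(t,\theta)\ge\frac{\Lambda_i}{10\pi^2}.$$

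*Proof* We first relate $\Delta_i$ to $g_i(t)=x_i(t)-\hat\theta(t)$, using the integration by parts behind the van Trees inequality [20]. Let $\mu$ be a smooth prior density with compact support in $\Theta$ and finite Fisher information $I_\mu=\int\|\nabla\mu\|^2/\mu$. Write $\mathbb E_\mu$ for expectation when $\theta\sim\mu$. We may assume $\mathbb E_\mu\|g_i(t)\|^2<\infty$, since otherwise $\int\Delta_i\,\mu\,d\theta=\infty$ and (9) below is trivial.

Let $p_\theta$ be the density of the measurements up to time $t$. Then $\nabla_\theta\ln p_\theta=F(t)(\hat\theta(t)-\theta)$ and $\int\nabla_\theta(\mu p_\theta)\,d\theta=0$. Since $g_i(t)$ is a function of these measurements and the seeds,

$$\mathbb E_\mu\big[g_i^{\mathrm T}(t)(\hat\theta(t)-\theta)\big]=-\mathbb E_\mu\big[g_i^{\mathrm T}(t)F^{-1}(t)\nabla\ln\mu(\theta)\big].$$

Expand $\|x_i(t)-\theta\|^2$ and apply $2\alpha\alpha'\le\alpha^2/\ln T+\alpha'^2\ln T$ to the cross term. For $T<t\le2T$, this gives

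$$t^2\int\Delta_i(t,\theta)\mu(\theta)\,d\theta\ge\Big(1-\frac1{\ln T}\Big)t^2\,\mathbb E_\mu\|g_i(t)\|^2-t^2\|F^{-1}(t)\|^2I_\mu\ln T.\tag{9}$$

The last term is $O(\ln T)$. A supremum over $\Theta$ is at least the average under $\mu$. It therefore suffices to prove the two bounds, uniformly in $\theta$, with $\mathbb E_\theta\|g_i(t)\|^2$ in place of $\Delta_i(t,\theta)$.

(i) Fix a unit vector $u$. By A2), at every time $s$ some agent $j$ has $\|H_j(s)u\|^2\ge\eta_0/N$. That time is informative for agent $j$ with

$$h=\min_{j'}\frac{\sqrt{\eta_0/(Nm_{j'})}}{\|R_{j'}\|}.$$

Hence some agent $j$ has at least $T/N$ informative times in $(T,2T]$. Apply Lemma 5.3 to these times, with $r=1$ and $p=1/N$. For any $i\ne j$, Lemma 5.2 gives

$$t^2\,\mathbb E_\theta\|g_i(t)\|^2\ge\frac{u^{\mathrm T}D_j(t)u}{\gamma_1^2},\qquad\gamma_1=\gamma_0\max_{j'}\|R_{j'}^{-1}\|,$$

because $\|F(t)\|\le\gamma_1t$. This proves (i) with $c_0=\kappa h^2/(N\gamma_1^2)$.

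(ii) Define

$$\bar M_j(T,\theta)=\frac{\varepsilon_j^2}{\kappa\delta^2T\ln^3T}\sum_{T<t\le2T}D_j(t).$$

Take any $u$ and any $h$ with $0<h<\sup_{v\in\mathcal K_j}|u^{\mathrm T}v|$. By A5), the informative times have bounded gaps. Lemma 5.3 therefore applies to all times in $(T,2T]$ and yields

$$\liminf_{T\to\infty}\inf_\theta u^{\mathrm T}\bar M_j(T,\theta)u\ge h^2 .$$

Consequently, every limit point $M$ of a sequence $\bar M_j(T,\theta_T)$ satisfies $u^{\mathrm T}Mu\ge(u^{\mathrm T}v)^2$ for all $u$ and all $v\in\mathcal K_j$. That is, $M\in\mathcal S_j$. Positive semidefinite matrices with bounded $\operatorname{tr}(\bar F^{-1}M\bar F^{-1})$ form a bounded set, so

$$\liminf_{T\to\infty}\inf_\theta\operatorname{tr}\big(\bar F^{-1}\bar M_j(T,\theta)\bar F^{-1}\big)\ge\Gamma_j.$$

Finally, $t^2F^{-2}(t)\ge(1-o(1))\bar F^{-2}$. Lemma 5.2 then gives, uniformly in $\theta$,

$$\frac1{T\ln^3T}\sum_{T<t\le2T}t^2\,\mathbb E_\theta\|g_i(t)\|^2\ge\kappa\Lambda_i-o(1).$$

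Since $\kappa>1/(10\pi^2)$, (ii) follows. ∎

Theorems 4.4, 4.6 and 5.4 together give the following characterization.

**Corollary 5.5** *Suppose A1)–A5) hold, and let $\Theta$ be an open ball or $\mathbb R^n$. Then, for every agent $i$,*

$$\frac{\Lambda_i}{10\pi^2}\ \le\ \inf\ \limsup_{t\to\infty}\ \sup_{\theta\in\Theta}\ \frac{t^2}{\ln^3t}\Big(\mathbb E_\theta\|x_i(t)-\theta\|^2-\operatorname{tr}F^{-1}(t)\Big)\ \le\ \frac{2\Lambda_i}{\pi^2},$$

*where the infimum is over all $(\varepsilon_1,\dots,\varepsilon_N)$-private distributed algorithms. One algorithm attains the upper bound for all agents simultaneously.*

**Remark 5.6** The lower bound holds on the complete graph with any finite number of communication rounds per measurement. Thus neither more links nor more interaction can improve the coefficient $2\Lambda_i/\pi^2$ by more than a factor of 20. Enclosing ellipsoids are familiar from approximate differential privacy [21]. The corollary shows that in the long run they also govern pure privacy in this problem, with no loss in the dimension.

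**Remark 5.7** Theorem 5.4 cannot hold at every individual time. At the ends of epochs, the proofs of Lemma 4.2 and Theorem 4.6 give the smaller excess $O(\ln^{5/2}t/t^2)$.

## 6 Example

Take the five regressors from Section 5 of [1]:

$$H_1=[1+\sin t,\ 0],\qquad H_2=[1-\cos t,\ 0],\qquad H_3=[0,\ 1+\cos t],$$

$$H_4=[1,\ 1-\sin t],\qquad H_5=[1,\ 0.5\sin t].$$

Let the graph be connected, let the noises be independent $\mathcal N(0,\sigma_\omega^2)$, and let $\varepsilon_j=\varepsilon$. Assumptions A1)–A5) hold, and

$$\bar F^{-1}=\frac{\sigma_\omega^2}{117}\begin{bmatrix}25&-8\\-8&40\end{bmatrix},\qquad\operatorname{tr}F^{-1}(t)=\frac{5\sigma_\omega^2}{9t}+O(t^{-2}).$$

The closure of each set $\bar F^{-1}\mathcal K_j$ is a segment. If its endpoints are $v$ and $v'$, then

$$\Gamma_j=\operatorname{tr}(v'v'^{\mathrm T})+\operatorname{tr}(vv^{\mathrm T}-v'v'^{\mathrm T})_+=\tfrac12\big(\|v\|^2+\|v'\|^2+\|v-v'\|\,\|v+v'\|\big),$$

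where $(\cdot)_+$ is the positive part. This gives

$$(\Gamma_1,\dots,\Gamma_5)\approx(0.201,\ 0.201,\ 0.486,\ 0.433,\ 0.159),\qquad\Lambda_1\approx1.28\,\delta^2/\varepsilon^2 .$$

Agent 1 cannot identify $\theta$ alone. With the optimal $M_j$, algorithm (4)–(5) nevertheless gives

$$\mathbb E\|x_1(t)-\theta\|^2\le\frac{5\sigma_\omega^2}{9t}+(0.26+o(1))\frac{\delta^2\ln^3t}{\varepsilon^2t^2}.$$

No private algorithm can replace $0.26$ by $0.012$ uniformly on a ball of parameters.

## 7 Conclusion

Under the assumptions of the DP-CI algorithm, privacy and decentralization need not affect the leading term of the estimation error. For Gaussian noise and agents without shared secrets, the optimal excess over the Cramér–Rao bound has order $\ln^3t/(\varepsilon^2t^2)$. For recurrent regressors, its coefficient has been determined within a universal factor of 20.

The exact coefficient is not determined here, and neither of the two constants is claimed to be sharp. The results are asymptotic, and the optimal $M_j$ require knowledge of $\bar F$ and $\mathcal K_j$. The noise of each epoch is sampled in advance from a log-concave density, so the storage grows linearly in time. Attaining the same dimension-free bound with little memory is a natural next problem.
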